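# When Do Data Determine a Single Convex Potential? A $d^{1/4}$ Threshold for Conjugate Moment Measures on a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate moment factorization $\rho=\nabla w^*\,\sharp\,e^{-w}$ uses one convex function both to draw noise and to move it. Its existence proof does not say whether the data determine $w$, or whether training finds it. We answer these questions in the worst case, up to a constant in the radius, for data in a centered ball of radius $R$ in $\mathbb R^d$ and potentials whose domain is that ball and whose slopes lie in it. If $R<d^{1/4}/16$, then *every* distribution has exactly one such potential, and the fixed-point algorithm converges to it geometrically from any start. If $R=Cd^{1/4}$, with $C$ a large universal constant and $d$ large, then an open set of distributions, including smooth positive densities, have at least two. For $R\le cd^{1/4}$, with $c$ a small universal constant, we also prove global convergence of single-gradient-step training on any finite dataset, in continuous time, with exact expectations and one parameter per data point. The main tool is a dimension-free Lipschitz estimate, in the uniform norm, for Brenier potentials from a subgaussian log-concave source to an arbitrary compactly supported target.

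## 1 Introduction

Most generative models fix a noise distribution and learn a map. Vesseron, Béthune and Cuturi (2025) proposed to obtain both from one convex potential $w$. They draw $Y$ from the log-concave law $\mathfrak P_w\propto e^{-w}$ and output $\nabla w^*(Y)$. Using Schauder's theorem, they showed that every density supported on a compact convex set arises in this way. They also proposed to learn $w$ by repeatedly solving an optimal transport (OT) problem between the data and the current noise.

**What existence leaves open.** The classical moment measure equation $\rho=\nabla u\,\sharp\,\mathfrak P_u$ comes from a convex variational problem (Cordero-Erausquin and Klartag, 2015; Santambrogio, 2016). That structure gives uniqueness up to translation, quantitative stability and numerical methods (Machado and Ramos, 2025; Bonnet and Rubinstein, 2026). No such principle is known for the conjugate equation. Vesseron et al. prove uniqueness only for Gaussian data among Gaussian factors, and they give no convergence guarantee.

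**Scale decides.** The conjugate equation is not invariant under dilation of the data, so the answer can depend on how data are normalized. We find the critical scale. It is neither the unit ball nor the radius $\sqrt d$ of data with standardized coordinates, but $d^{1/4}$.

**Our Contributions.** We fix a convex body $\Omega$ containing the data, and consider potentials with domain $\Omega$ and slopes in $\Omega$.

- In §3.1 we give a condition on $\Omega$ alone under which every distribution has a unique and stable factorization, which the fixed-point algorithm finds at a geometric rate (Theorem 1). Centered balls and cubes of circumradius below $d^{1/4}/16$ satisfy it.
- In §3.2 we show that the order $d^{1/4}$ is optimal for balls in high dimension, even for four data points or for smooth positive densities (Theorem 2).
- In §3.3 we state the OT estimate behind the positive results (Theorem 3). Its constant involves only the concentration of the log-concave source and the diameter of the target.
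- In §4 we treat finite datasets under stronger smallness conditions of the same form. A Monte Carlo version of the algorithm needs polynomially many samples (Proposition 1). The idealized continuous-time version of CMFGen, the training scheme of Vesseron et al., converges globally (Theorem 4).

## 2 Background

**Notation.** Write $\operatorname{osc}f=\sup f-\inf f$. This is a norm on bounded functions, or vectors, modulo constants. Hilbert's projective metric between probability measures is
$$d_H(\nu,\nu')=\inf\{\ln(b/a):\ a,b>0,\ a\nu\le\nu'\le b\nu\}.$$
It does not increase under pushforward, and $e^{-d_H}\nu\le\nu'\le e^{d_H}\nu$. We normalize total variation so that $|\int f\,d(\nu-\nu')|\le \mathrm{TV}(\nu,\nu')\operatorname{osc}f$. A measure $\mu$ is *$\sigma$-subgaussian* if
$$\int e^{\lambda(h-\int h\,d\mu)}d\mu\le e^{\lambda^2\sigma^2/2}\quad\text{for all 1-Lipschitz }h\text{ and all }\lambda\in\mathbb R.$$

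**Optimal Transport.** Suppose $\mu$ has a density that is positive almost everywhere on its convex support, and $\rho$ is compactly supported. Then there is a convex $\psi$ with $\nabla\psi\,\sharp\,\mu=\rho$. This *Brenier potential* is unique up to a constant in the interior of the support (Brenier, 1991; McCann, 1995). It is Lipschitz there, and we extend it by continuity.

For distinct points $x_1,\dots,x_n$ and heights $\theta\in\mathbb R^n$, set
$$\psi_\theta(y)=\max_i\big(\langle x_i,y\rangle-\theta_i\big),\qquad m_i^\mu(\theta)=\mu(C_i(\theta)).$$
Here the cell $C_i(\theta)$ is the set where the $i$-th score attains the maximum. The function $\theta\mapsto\int\psi_\theta\,d\mu$ is convex and $C^1$, with gradient $-m^\mu$. For positive weights $p$, the Brenier potential to $\sum p_i\delta_{x_i}$ is $\psi_\theta$, where $m^\mu(\theta)=p$.

**Conjugate Moment Measures.** Let $\Omega$ be a compact convex set with nonempty interior, and let $R=\max_\Omega|x|$. Let $\mathcal W$ be the set of convex functions on $\Omega$ that have a subgradient in $\Omega$ at every point. We take them modulo constants and extend them by $+\infty$. They are $R$-Lipschitz on $\Omega$. For the norm $\operatorname{osc}$, the set $\mathcal W$ is convex and compact, with diameter at most $4R^2$. The transform
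$$w^c(y)=\max_{x\in\Omega}\big(\langle x,y\rangle-w(x)\big),\qquad y\in\Omega,$$
is the restriction of $w^*$ to $\Omega$. It is an isometric involution of $\mathcal W$.

A *conjugate moment potential* of $\rho\in\mathcal P(\Omega)$ is a $w\in\mathcal W$ such that
$$\rho=\nabla w^*\,\sharp\,\mathfrak P_w,\qquad \mathfrak P_w=\frac{\mathbf 1_\Omega e^{-w}}{\int_\Omega e^{-w}}.\tag{1}$$
When $\operatorname{supp}\rho=\Omega$, as in Vesseron et al., the condition on slopes is automatic for lower semicontinuous convex solutions with domain $\Omega$. Indeed, the points with a subgradient in $\Omega$ form a closed set of full $\rho$-measure. For other $\rho$, the condition specifies how $w$ extends away from the data.

Define $G_\rho(w)=\psi^c$, where $\psi\in\mathcal W$ is the Brenier potential from $\mathfrak P_w$ to $\rho$. The solutions of (1) are the fixed points of $G_\rho$. The fixed-point algorithm of Vesseron et al. is
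$$w_{t+1}=G_\rho(w_t),\tag{2}$$
started at $w_0=\frac12|\cdot|^2\in\mathcal W$.

The map $(\rho,w)\mapsto G_\rho(w)$ is continuous, with the weak topology on $\rho$. To see this, take a convergent sequence of arguments. Along a subsequence the potentials $\psi_k$ converge uniformly, so their gradients converge almost everywhere. The Gibbs densities converge uniformly. The limit of $\psi_k$ is therefore the unique Brenier potential of the limiting pair.

For points $x_i\in\Omega$, we write $w_\theta=(\psi_\theta|_\Omega)^c$. Then $\operatorname{osc}(w_\theta-w_\chi)\le\operatorname{osc}(\theta-\chi)$, and $w_\theta(x_i)=\theta_i$ whenever $C_i(\theta)$ meets $\Omega$.

## 3 From Existence to Uniqueness

### 3.1 The factorization below the threshold

Let the uniform law $\mathcal U$ on $\Omega$ be $\sigma$-subgaussian, and put
$$\alpha=256\,R\,\sigma .$$

**Theorem 1.** *Suppose $\alpha<1$. Then every $\rho\in\mathcal P(\Omega)$ has exactly one conjugate moment potential $w_\rho\in\mathcal W$. For any $w_0\in\mathcal W$ and $t\ge1$, the iterates (2) satisfy*
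$$\operatorname{osc}(w_t-w_\rho)\le4R^2\alpha^t,\qquad d_H\big(\nabla w_t^*\,\sharp\,\mathfrak P_{w_t},\ \rho\big)\le4R^2\alpha^{t-1}.$$
*The map $\rho\mapsto w_\rho$ is a homeomorphism from $\mathcal P(\Omega)$, with the weak topology, onto $\mathcal W$, and*
$$\operatorname{osc}(w_\rho-w_{\rho'})\le\frac{\alpha}{1-\alpha}\,d_H(\rho,\rho').$$

The measure $\rho$ may be discrete, multimodal or carried by a manifold. In particular, potentials fitted to i.i.d. samples converge uniformly to $w_\rho$, almost surely.

For a centered ball one can take $\sigma=R/\sqrt d$. Indeed, $\mathcal U$ is a projection of the uniform law on the sphere of radius $R$ in $\mathbb R^{d+2}$, which has that subgaussian constant (Ledoux, 2001). For the cube $[-r,r]^d$ one can take $\sigma=r=R/\sqrt d$, since $\mathcal U$ is an $r$-Lipschitz image of a standard Gaussian. In both cases Theorem 1 applies when
$$R<d^{1/4}/16 .$$
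For any convex body, Hoeffding's lemma allows $\sigma=R$, so $R<1/16$ suffices.

Dilating data and domain by $\sqrt\beta$ is equivalent to replacing $e^{-w}$ by $e^{-\beta w}$ in (1). For data in $[-1,1]^d$, the theorem therefore applies at every temperature $1/\beta>256\sqrt d$.

### 3.2 The threshold is sharp

**Theorem 2.** *There is a universal constant $\kappa_0$ with the following property. Fix $\kappa>\kappa_0$, and let $\Omega$ be the centered ball of radius $\sqrt\kappa\,d^{1/4}$. For all sufficiently large $d$, there is a measure on four points of $\Omega$ such that every $\rho$ in a weak neighborhood of it in $\mathcal P(\Omega)$ has at least two conjugate moment potentials in $\mathcal W$.*

The neighborhood contains smooth densities that are positive on $\Omega$. The two potentials have the same domain, and their Gibbs factors differ.

Let $R_c(d)$ be the infimum of the radii of centered balls on which some distribution has two potentials. Theorems 1 and 2 give
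$$\frac1{16}\le\frac{R_c(d)}{d^{1/4}}\le\sqrt{\kappa_0}+o(1)\qquad(d\to\infty).$$

The proof of Theorem 2 is in Appendix C. Three of the points form a triangle of length $R$ and height $R/\sqrt d$. Changing the height $\theta_i$ of its apex changes $w$ by a step that crosses the bulk of the noise. The fourth point turns this into positive feedback, with gain proportional to $R^2/\sqrt d$.

### 3.3 Uniform stability of Brenier potentials

Stability estimates for general targets control $\psi$ in integral norms (Delalande and Mérigot, 2023; Letrouit and Mérigot, 2024; Letrouit and Manole, 2026; Ruan, 2026). Iteration (2) needs more. The next Gibbs factor depends on $\psi^c$ throughout $\Omega$, and hence on values of $\psi$ on sets of arbitrarily small measure. Passing to the uniform norm by interpolation gives only a Hölder bound, which yields no contraction. The semi-discrete estimates of Kitagawa, Mérigot and Thibert (2019) and Bansil and Kitagawa (2020) have constants that depend on the target. We use the following estimate instead.

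**Theorem 3.** *Let $\mu$ be a $\sigma_\mu$-subgaussian log-concave density on $\mathbb R^d$, and let $\rho$ have compact support of diameter $D$. Let $\mu',\rho'$ be probability measures at finite Hilbert distance from $\mu,\rho$. The Brenier potentials $\psi$ from $\mu$ to $\rho$ and $\psi'$ from $\mu'$ to $\rho'$ satisfy, on the support of $\mu$,*
$$\operatorname{osc}(\psi-\psi')\le16\,D\,\sigma_\mu\,\big(d_H(\mu,\mu')+d_H(\rho,\rho')\big).$$

Linear estimates of this form are known for complex Monge–Ampère equations, with constants depending on the manifold and on integrability of the densities (see Lu, Phung and Tô, 2021). Here it is essential that the constant involves $\sigma_\mu$. Using the diameter of the source instead would only reach radii of order one.

Theorem 3 is proved in Appendix A. The next lemma is a routine transfer of concentration (compare Barthe and Milman, 2013), proved in Appendix B.

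**Lemma 1.** *If $R\sigma\le1$ and $w\in\mathcal W$, then $\mathfrak P_w$ is $8\sigma$-subgaussian. Moreover, $|\int h\,d(\mathfrak P_w-\mathcal U)|\le3\sigma$ for every 1-Lipschitz $h$.*

*Proof of Theorem 1.* We have $d_H(\mathfrak P_w,\mathfrak P_{w'})=\operatorname{osc}(w-w')$, and the $c$-transform is an isometry. Theorem 3, with $D\le2R$ and $\sigma_\mu=8\sigma$, gives
$$\operatorname{osc}\big(G_\rho(w)-G_{\rho'}(w')\big)\le\alpha\big(\operatorname{osc}(w-w')+d_H(\rho,\rho')\big).\tag{3}$$
Banach's theorem gives existence, uniqueness and the first rate. Applying (3) to two fixed points gives the Lipschitz bound.

Since $\rho=\nabla w_t^*\,\sharp\,\mathfrak P_{w_{t-1}}$, the law generated by $w_t$ is within Hilbert distance $\operatorname{osc}(w_t-w_{t-1})\le4R^2\alpha^{t-1}$ of $\rho$.

If $\rho_k\to\rho$, every limit point of $w_{\rho_k}$ is fixed by $G_\rho$, so $w_{\rho_k}\to w_\rho$. Finally, each $w\in\mathcal W$ solves (1) for exactly one $\rho$. So $\rho\mapsto w_\rho$ is a continuous bijection between compact metric spaces. ∎

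## 4 Estimating Conjugate Moment Potentials with Guarantees

In this section $\rho=\sum_{i=1}^np_i\delta_{x_i}$, with distinct $x_i\in\Omega$ and $p_i>0$.

### 4.1 Learning with finitely many noise samples

Take $p_i=1/n$ and any $w_0\in\mathcal W$. At step $t$:

1. Draw $Y_1,\dots,Y_N$ independently from the log-concave law $\mathfrak P_{w_t}$.
2. Solve the linear program $\min_\theta\ \frac1n\sum_i\theta_i+\frac1N\sum_j\psi_\theta(Y_j)$.
3. Set $w_{t+1}=w_\theta$.

**Proposition 1.** *Let $\alpha\le1/2$ and $\varepsilon,\delta\in(0,1)$. Take $T\ge1$ with $2^T\ge8R^2/\varepsilon$, and $N\ge Cn^2\varepsilon^{-2}(n+\ln(T/\delta))$, where $C$ is universal. With probability at least $1-\delta$,*
$$\operatorname{osc}(w_T-w_\rho)\le2\varepsilon,\qquad d_H(\nabla w_T^*\,\sharp\,\mathfrak P_{w_T},\rho)\le5\varepsilon .$$

*Proof.* Let $\hat\mu$ be the empirical law of the $Y_j$. Optimality in $\theta_i$ gives
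$$\hat\mu(\operatorname{int}C_i(\theta))\le1/n\le\hat\mu(C_i(\theta)).$$
For fixed $i$, the closed cells are preimages of translated orthants of $\mathbb R^{n-1}$ under one linear map, and so are the open cells. Both families have VC dimension less than $n$. On such a family the uniform sampling error is at most $C\sqrt{(n+\ln(1/\delta'))/N}$ with probability $1-\delta'$ (Vershynin, 2018, §8.3, together with the bounded differences inequality).

By a union bound, with probability $1-\delta$ every cell has true mass within $\varepsilon/(4n)$ of $1/n$, at every step. Thus $w_{t+1}=G_{\rho_t}(w_t)$ for some $\rho_t$ with $d_H(\rho_t,\rho)\le\varepsilon$. By (3),
$$\operatorname{osc}(w_t-w_\rho)\le4R^22^{-t}+\varepsilon,$$
which is at most $2\varepsilon$ for $t=T-1,T$. The generated law is within $\operatorname{osc}(w_T-w_{T-1})\le4\varepsilon$ of $\rho_{T-1}$. ∎

### 4.2 Learning with a single gradient step

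CMFGen does not solve each OT problem. It takes one gradient step on the dual objective and then refreshes the noise. With the parameterization $w_\theta$, that objective is $\langle p,\theta\rangle+\int\psi_\theta\,d\mu$, where $\mu=\mathfrak P_{w_\theta}$ is held fixed during differentiation. In continuous time, with exact expectations and the metric of $L^2(\rho)$, the dynamics are
$$\dot\theta_i=\frac{\mathfrak P_{w_\theta}(C_i(\theta))}{p_i}-1 .\tag{4}$$
For uniform weights this is the Euclidean gradient step, up to a change of time. The noise changes on the same time scale as the map, so Theorem 1 does not by itself imply convergence.

**Theorem 4.** *There is a universal $\alpha_0\in(0,1)$ such that, if $\alpha\le\alpha_0$, then for every finitely supported $\rho\in\mathcal P(\Omega)$ and every $\theta(0)\in\mathbb R^n$, the solution of (4) satisfies $\operatorname{osc}(w_{\theta(t)}-w_\rho)\to0$.*

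The proof is in Appendix D. On balls the hypothesis reads $R\le cd^{1/4}$. This order is again optimal, because the four-point measure of Theorem 2 gives two equilibria of (4) with different potentials.

## 5 Conclusion

On high-dimensional balls, uniqueness for all data and global convergence to a single potential hold up to radius of order $d^{1/4}$, and fail at that order.

Our guarantees concern a regime in which the noise is close to uniform on $\Omega$. Indeed, $\mathrm{KL}(\mathcal U\|\mathfrak P_w)\le R^2\sigma^2/2$ for all $w\in\mathcal W$. In the example of Theorem 2, by contrast, the noise is displaced by about $3\kappa/5$ standard deviations. So the scale at which the noise can first differ substantially from uniform is also the scale at which identifiability can be lost.

We have not optimized constants, and we do not analyze neural parameterizations. Regular classes of data may remain identifiable at larger radii.

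## Appendix A. Proof of Theorem 3

The derivative of the log-masses of the cells generates a Markov chain. We show that this chain mixes in time $O(D\sigma_\mu)$ from every state. Three ingredients are borrowed:

- Log-concavity of cell masses follows from Prékopa's theorem that marginals of log-concave functions are log-concave. It was used for market shares by Caplin and Nalebuff (1991).
- The Lyapunov function is a Bregman divergence, in the spirit of the mirror descent analysis of Sinkhorn's algorithm (Léger, 2021; Aubin-Frankowski et al., 2022).
- The passage from concentration to entropy is that of Bobkov and Götze (1999).

**Step 1: reduction and smoothing.** The function $\psi'$ is also the Brenier potential from $\mu$ to $\rho''=\nabla\psi'\,\sharp\,\mu$, and $d_H(\rho'',\rho')\le d_H(\mu,\mu')$. We may therefore assume $\mu'=\mu$. Suppose first that $\rho$ and $\rho'$ have positive weights on the same $n\ge2$ points. The case $n=1$ is trivial.

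Fix $\delta>0$. Let $Y\sim\mu$ and $Z\sim\mathcal N(0,I_n)$ be independent, and set
$$V_i=\langle x_i,Y\rangle+\delta Z_i,\qquad F(\theta)=\mathbb E\max_i(V_i-\theta_i),\qquad S^2=D^2\sigma_\mu^2+2\delta^2 .$$
Let $A_i(\theta)$ be the event that $i$ attains the maximum, and let $m_i(\theta)=\mathbb P(A_i(\theta))=-\partial_iF(\theta)$.

The function $F$ is smooth, and $V$ has a positive log-concave density. The set of pairs $(V,\theta)$ for which $i$ wins is convex. By Prékopa's theorem, $\ln m_i$ is concave.

For $j\ne i$, the derivative $\partial_jm_i$ is a positive multiple of the integral of the density of $V$ over a facet, so it is positive. The matrix $Dm$ is symmetric with zero row sums. Hence $F+\langle q,\cdot\rangle$ has positive definite Hessian modulo constants, for every positive probability vector $q$. It is also coercive, uniformly in $\delta$:
$$F(\theta)+\langle q,\theta\rangle\ge(\min_iq_i)\operatorname{osc}\theta-\max_i|\mathbb E\langle x_i,Y\rangle|.\tag{5}$$
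Thus $m$ is a diffeomorphism from $\mathbb R^n/\mathbb R\mathbf 1$ onto the open simplex. Call its inverse $\Theta$.

**Step 2: two inequalities.** Fix a positive probability vector $p$. Put $\theta=\Theta(p)$ and $L_{ij}=\partial_jm_i(\theta)/p_i$. Then $L$ generates an irreducible Markov chain with invariant law $p$. Concavity of $\ln m_i$ gives, coordinatewise,
$$L(\Theta(q)-\theta)\ge\ln(q/p).\tag{6}$$
Define
$$B(q)=\max_\chi\big[F(\theta)-F(\chi)+\langle q,\theta-\chi\rangle\big]\ge0 .$$
The maximum is attained at $\chi=\Theta(q)$. We claim that
$$B(q)\le S\sqrt{2\,\mathrm{KL}(q\|p)} .\tag{7}$$

Let $h=\max_i(V_i-\chi_i)-\max_i(V_i-\theta_i)$. This function is $D$-Lipschitz in $Y$ and $\sqrt2\delta$-Lipschitz in $Z$. Conditioning on $Y$ gives $\mathbb Ee^{\lambda(h-\mathbb Eh)}\le e^{\lambda^2S^2/2}$.

On $A_i(\theta)$ we have $h\ge\theta_i-\chi_i$. The measure $\mathbb Q=\sum_iq_i\mathbb P(\cdot\mid A_i(\theta))$ has $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(q\|p)$. The variational formula for entropy now gives, for every $\lambda>0$,
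$$B(q)\le\mathbb E_{\mathbb Q}h-\mathbb Eh\le\frac{\mathrm{KL}(q\|p)}\lambda+\frac{\lambda S^2}2 .$$
Optimizing over $\lambda$ proves (7).

**Step 3: mixing from every state.** Let $q_t$ be any row of $e^{tL}$. It is positive for $t>0$. Put $b(t)=B(q_t)$ and $H(t)=\mathrm{KL}(q_t\|p)$. The envelope theorem, (6) and (7) give
$$b'(t)=\langle q_t,L(\theta-\Theta(q_t))\rangle\le-H(t)\le-\frac{b(t)^2}{2S^2}.$$
Hence $b(t)\le2S^2/t$, whatever the initial state. Since $H$ is nonincreasing,
$$\tfrac t2H(t)\le\int_{t/2}^tH\le b(t/2)\le\frac{4S^2}t .$$
Pinsker's inequality yields $\mathrm{TV}(q_t,p)\le2S/t$.

At $T=8S$, any two rows of $e^{TL}$ are therefore within total variation $1/2$. So $\operatorname{osc}(e^{TL}f)\le\frac12\operatorname{osc}f$ for every vector $f$. From $f=e^{TL}f-\int_0^Te^{tL}Lf\,dt$ we obtain
$$\operatorname{osc}f\le16S\operatorname{osc}(Lf).\tag{8}$$

**Step 4: conclusion.** Join the weights of $\rho$ and $\rho'$ by $p(r)\propto p^{1-r}(p')^r$, for $0\le r\le1$. The generator $L_r$ at $p(r)$ satisfies
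$$L_r\tfrac{d}{dr}\Theta(p(r))=\ln(p'/p)+\text{constant}.$$
Applying (8) and integrating gives $\operatorname{osc}(\Theta(p')-\Theta(p))\le16S\,d_H(p,p')$.

As $\delta\to0$, $F$ converges uniformly to $\theta\mapsto\int\psi_\theta\,d\mu$. By (5), the two minimizers converge along a subsequence, modulo constants, to solutions $\theta,\theta'$ of the unsmoothed problems. Since $\operatorname{osc}(\psi_\theta-\psi_{\theta'})\le\operatorname{osc}(\theta-\theta')$, the theorem holds for finite supports.

In general, partition $\operatorname{supp}\rho$ into finitely many Borel sets of diameter at most $1/k$, and collapse each set to one of its points. This increases neither $D$ nor $d_H(\rho,\rho')$. The resulting potentials are uniformly Lipschitz. After normalization, a subsequence converges locally uniformly, with gradients converging almost everywhere. The limits push $\mu$ to $\rho$ and $\rho'$, and they inherit the bound. ∎

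## Appendix B. Proof of Lemma 1

Normalize $\int w\,d\mathcal U=0$. Then $\int e^{-w}d\mathcal U\ge1$ and $\int e^{-2w}d\mathcal U\le e^{2R^2\sigma^2}$. So the density of $\mathfrak P_w$ has norm at most $e$ in $L^2(\mathcal U)$.

Let $h$ be 1-Lipschitz with $\int h\,d\mathcal U=0$. Cauchy–Schwarz gives $|\int h\,d\mathfrak P_w|\le e\sigma$ and
$$\mathfrak P_w(|h|>t)\le e\sqrt2\,e^{-t^2/(4\sigma^2)}\le4e^{-t^2/(4\sigma^2)}.$$
Hence $\int h^{2k}d\mathfrak P_w\le4\,k!\,(4\sigma^2)^k$.

Let $Y,Y'$ be independent with law $\mathfrak P_w$. By Jensen's inequality, symmetry and $(2k)!\ge2^k(k!)^2$,
$$\mathbb Ee^{\lambda(h(Y)-\mathbb Eh(Y))}\le\mathbb Ee^{\lambda(h(Y)-h(Y'))}\le1+4\sum_{k\ge1}\frac{k!\,(16\lambda^2\sigma^2)^k}{(2k)!}\le e^{32\lambda^2\sigma^2}.\qquad∎$$

## Appendix C. Proof of Theorem 2

We construct a fixed point of index $-1$. Fix $\kappa$ and let $d\to\infty$. Put $R=\sqrt\kappa\,d^{1/4}$ and $s=R/\sqrt d$, so that $Rs=\kappa$ and $s\to0$. Write points as $x=(\xi,x')\in\mathbb R^2\times\mathbb R^{d-2}$.

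**Step 1: the four points.** In the plane $x'=0$, take
$$a_0=\big(0,\,-\tfrac34R-\tfrac35\kappa s\big),\qquad a_\pm=a_0+\big(\pm\tfrac R2,\ s\big),\qquad a_\star=a_0-\big(0,\tfrac R8\big),$$
with heights
$$\theta_0=0,\qquad\theta_\pm=\tfrac35\kappa,\qquad\theta_\star=\tfrac3{40}\kappa^2 .$$
For large $d$ the points lie in $\Omega$, and no three are collinear. Let $\mu=\mathfrak P_{w_\theta}$, $p=m^\mu(\theta)$ and $\rho_0=\sum p_i\delta_{a_i}$. By construction, $w_\theta$ is a conjugate moment potential of $\rho_0$.

Use the coordinates $\eta=\xi/s$ and $\zeta=\eta+(0,\frac35\kappa)$. Subtract the score of $a_0$ from all scores and divide by $\kappa$. The scores of $0,\pm,\star$ become
$$0,\qquad\pm\tfrac12\zeta_1-\tfrac35+d^{-1/2}\big(\zeta_2-\tfrac35\kappa\big),\qquad-\tfrac18\zeta_2 .\tag{9}$$
Their gradients in $\zeta$ are $b_i=(a_i-a_0)/R$. The scores of $0,+,-$ tie only at $\xi=(0,\frac35R)$, where the score of $\star$ is lower. So no point lies in all four cells, and this remains true for heights near $\theta$.

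In the coordinate $\zeta$, the cells converge to
$$C_0=\{\zeta_2\ge0,\ |\zeta_1|\le\tfrac65\},\qquad C_\star=\{\zeta_2\le0,\ |\zeta_1|\le\tfrac65+\tfrac14|\zeta_2|\},$$
and the two remaining regions $C_\pm$.

**Step 2: the limit of the noise.** By the minimax theorem,
$$w_\theta(x)=\min_\lambda\big[\langle\lambda,\theta\rangle+R|x-\bar a|\big],\qquad\bar a=\sum_i\lambda_ia_i,\tag{10}$$
where $\lambda$ ranges over probability vectors. In this step we use (10) on all of $\mathbb R^d$. It defines an $R$-Lipschitz function of $(\xi,t)$, where $t=|x'|$.

For $t>0$, strict convexity makes the optimal $\bar a$ unique. The optimal $y$ in the definition of $w_\theta$ is $R(x-\bar a)/|x-\bar a|$. Write its planar part as $RZ$. Then $\nabla_\xi w_\theta=RZ$ and
$$\xi-\bar a=\frac{tZ}{\sqrt{1-|Z|^2}} .\tag{11}$$
Every optimal $\lambda$ is supported on the indices whose cells contain $y$. The corresponding points are affinely independent, so $\lambda=\lambda(x)$ is unique. The same holds for nearby heights. Hence $w_\chi(x)$ is $C^1$ in $\chi$ near $\theta$, with gradient $\lambda(x)$ at $\theta$.

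Put $t=R(1-\tau/d)$. The vector $Z$ maximizes, over the unit disc,
$$\langle\xi/R,Z\rangle+(t/R)\sqrt{1-|Z|^2}-R^{-2}\psi_\theta(RZ).$$
For $(\eta,\tau)$ in a bounded set, this function converges uniformly to
$$\sqrt{1-|Z|^2}+\tfrac34Z_2-\max\big(\tfrac12|Z_1|,-\tfrac18Z_2\big).$$
The sum of the first two terms has the unique maximizer $(0,\frac35)$. The subtracted term is nonnegative and vanishes there. Thus $Z\to(0,\frac35)$, locally uniformly in $(\eta,\tau)$. It follows that
$$w_\theta(\xi,t)-w_\theta(0,R)\to\tfrac35\kappa\eta_2$$
locally uniformly. By the Lipschitz bound, this difference is at most $\kappa|\eta|+s^2\tau$ in absolute value.

Under $\mu$, the density of $(\eta,\tau)$ is proportional to
$$(1-\tau/d)^{d-3}\,e^{w_\theta(0,R)-w_\theta(\xi,t)}\,\mathbf 1\{|\eta|^2\le2\tau-\tau^2/d,\ \tau\le d\}.$$
For large $d$, this is bounded by $e^{-\tau/2+\kappa|\eta|}\mathbf 1\{|\eta|^2\le2\tau\}$. It converges to $e^{-\tau-3\kappa\eta_2/5}\mathbf 1\{|\eta|^2\le2\tau\}$ off the boundary of that region. Now integrate in $\tau$. The density $\nu_d$ of $\zeta$ converges locally uniformly to the standard Gaussian density $\gamma$, and $\nu_d\le C_\kappa e^{-|\zeta|^2/8}$.

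**Step 3: the limit of $\lambda$.** Let $\ell=\min(1,\max(0,\zeta_2))$. We claim that, for fixed $(\eta,\tau)$,
$$\lambda_0\to1-\ell,\qquad\lambda_\pm\to\ell/2,\qquad\lambda_\star\to0 .\tag{12}$$
Since $Z\to(0,\frac35)$, the point $y$ is eventually outside the cell of $\star$, so $\lambda_\star=0$. The first coordinate of (11), divided by $R$, gives $\lambda_+-\lambda_-\to0$. The second, divided by $s$, gives
$$\zeta_2-(1-\lambda_0)=\sqrt d\,\big(Q-\tfrac34\big)+o(1),\qquad Q=\frac{Z_2}{\sqrt{1-|Z|^2}}.$$
At $y$, the scores of $\pm$ exceed that of $0$ by $\kappa\big(\pm\frac{\sqrt d}2Z_1+Z_2-\frac35\big)$. For large $d$, this has two consequences:

- If $\lambda_0>0$, then $|Z|\le|Z_1|+Z_2\le\frac35$, so $Q\le\frac34$.
- If $\lambda_+>0$ and $\lambda_->0$, then $Z_1=0$ and $Z_2\ge\frac35$, so $Q\ge\frac34$.

Therefore any limit point $l$ of $1-\lambda_0$ satisfies $\zeta_2\le l$ if $l<1$, and $\zeta_2\ge l$ if $l>0$. This forces $l=\ell$ and proves (12).

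**Step 4: linearization.** For large $d$, all $p_i$ are positive. Define $g$ on $\mathbb R^4/\mathbb R\mathbf 1$ by
$$m^{\mathfrak P_{w_\chi}}(g(\chi))=p,$$
so that $g(\theta)=\theta$. The map $(\vartheta,\chi)\mapsto m^{\mathfrak P_{w_\chi}}(\vartheta)$ is $C^1$ near $(\theta,\theta)$. For $\chi$, this follows from Step 2 and dominated convergence. For $\vartheta$, the derivatives are integrals of a continuous, compactly supported planar density along the edges of the cells. These integrals vary continuously because no three points are collinear.

At $(\theta,\theta)$ the two partial derivatives are $\kappa^{-1}\Delta$ and $-K$, where
$$(\Delta f)_i=\sum_{j\ne i}c_{ij}(f_j-f_i),\qquad c_{ij}=\frac1{|b_i-b_j|}\int_{\text{edge }ij}\nu_d\,d\mathcal H^1,\qquad K_{ij}=\operatorname{Cov}_\mu(\mathbf 1_{C_i(\theta)},\lambda_j).$$
By (9) and Step 2, the $c_{ij}$ converge to the corresponding Gaussian integrals for the limit cells. The edge between $+$ and $-$ escapes to infinity, and the other five weights have positive limits. So $\Delta$ and its limit are invertible from $\mathbb R^4/\mathbb R\mathbf 1$ to $\mathbf 1^\perp$. The implicit function theorem gives $Dg(\theta)=\kappa\Delta^{-1}K$.

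From now on, $\Delta$, $c_{ij}$ and $b_i$ denote their limits. Let $e$ be the vector with $e_0=1$, $e_\pm=-\frac12$ and $e_\star=0$. Let $u_i=\operatorname{Cov}_\gamma(\mathbf 1_{C_i},\ell)$. By (12), $Kf\to-\langle e,f\rangle u$. The limit of $Dg(\theta)$ has rank one, and
$$\det(I-Dg(\theta))\to1-\kappa\langle v,u\rangle,\qquad\text{where }-\Delta v=e.\tag{13}$$
The number $\langle v,u\rangle$ does not depend on $\kappa$.

**Step 5: the feedback is positive.** By symmetry we can take $v_\pm=0$. Then $v_0=\langle v,-\Delta v\rangle>0$. The equation at $\star$ gives $v_\star=\beta v_0$, with
$$\beta=\frac{c_{\star0}}{c_{\star0}+c_{\star+}+c_{\star-}}.$$
On the edge between $C_\star$ and $C_j$, the outer normal of $C_\star$ has second coordinate $1/(8|b_j-b_\star|)$. Taking expectations under $\gamma$, the divergence theorem gives
$$c_{\star0}+c_{\star+}+c_{\star-}=8\int_{C_\star}\partial_2\gamma=8\,\mathbb E[|\zeta_2|\mathbf 1_{C_\star}].$$
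A direct computation gives $c_{\star0}=8\gamma(C_0)\,\mathbb E|\zeta_2|$.

The conditional probability of $C_\star$ given $|\zeta_2|$ is strictly increasing. Therefore $\mathbb E[|\zeta_2|\mathbf 1_{C_\star}]>\gamma(C_\star)\,\mathbb E|\zeta_2|$, and so $\beta<\gamma(C_0)/\gamma(C_\star)$.

The function $\ell$ depends only on $\zeta_2$ and vanishes for $\zeta_2\le0$. Hence $u_0=\gamma(C_0)\mathbb E\ell$ and $u_\star=-\gamma(C_\star)\mathbb E\ell$. We conclude that
$$\langle v,u\rangle=v_0\,\mathbb E\ell\,\big(\gamma(C_0)-\beta\gamma(C_\star)\big)>0 .$$
Set $\kappa_0=1/\langle v,u\rangle$. For $\kappa>\kappa_0$ and $d$ large, (13) gives $\det(I-Dg(\theta))<0$.

**Step 6: a second solution.** We use the fixed point index (Granas and Dugundji, 2003, §12). It is additive and homotopy invariant, and a nonzero index implies a fixed point. The total index of a self-map of a compact convex set is $1$. Corresponding isolated fixed points of $\iota\circ j$ and $j\circ\iota$ have the same index. In finite dimension, a nondegenerate fixed point has index $\operatorname{sign}\det(I-Dg)$.

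Take $\iota(\chi)=w_\chi$ and $j(w)=(G_{\rho_0}(w)(a_i))_i$. Then $G_{\rho_0}=\iota\circ j$ and $g=j\circ\iota$. So $w_\theta$ is an isolated fixed point of $G_{\rho_0}$, with index $-1$. Choose an open neighborhood $O$ of it in $\mathcal W$ whose closure contains no other fixed point. The index on $\mathcal W\setminus\overline O$ is then $2$.

By compactness and joint continuity, every $\rho$ weakly close to $\rho_0$ satisfies
$$\sup_{w\in\mathcal W}\operatorname{osc}(G_\rho w-G_{\rho_0}w)<\inf_{w\in\partial O}\operatorname{osc}(w-G_{\rho_0}w).$$
The linear homotopy from $G_{\rho_0}$ to $G_\rho$ thus has no fixed point on $\partial O$, and it preserves both indices. Hence $G_\rho$ has a fixed point in $O$ and another outside $\overline O$. ∎

## Appendix D. Proof of Theorem 4

Throughout, $\alpha$ is below a sufficiently small universal constant, and $C$ denotes universal constants. Let $\mu=\mathfrak P_{w_\rho}$ and $m=m^\mu$. Write $w_\rho=w_{\bar\theta}$, with $m(\bar\theta)=p$. Evaluating (3) at the data points gives:

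**(P)** For each positive probability vector $q$, there is $\chi$ with $m(\chi)=q$ and $\operatorname{osc}(\chi-\bar\theta)\le\alpha\,d_H(q,p)$.

We first show that few coordinates of $\theta-\bar\theta$ become large in a given time window. We then use (P) to build barriers that control all coordinates.

**Step 1: reduction to bounded entire solutions.** The vector field in (4) is bounded and locally Lipschitz. It conserves $\langle p,\theta\rangle$, so we normalize $\langle p,\theta\rangle=\langle p,\bar\theta\rangle=0$. If $\theta_i>2R^2$, then $C_i(\theta)$ misses $\Omega$ and $\dot\theta_i=-1$. Thus the coordinates stay bounded above, and by the normalization also below.

Every limit point of a trajectory lies on a bounded solution defined for all $t\in\mathbb R$. It suffices to show that such a solution equals $\bar\theta$. Suppose otherwise, and put
$$f=\theta-\bar\theta,\qquad\varepsilon=\sup_{t\in\mathbb R}\operatorname{osc}f(t)>0,\qquad M_i=\mathfrak P_{w_\theta}(C_i(\theta)).$$
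Then
$$|f_i|\le\varepsilon,\qquad\dot f_i\ge-1,\qquad e^{-\varepsilon}M_i\le m_i(\theta)\le e^\varepsilon M_i .\tag{14}$$

Let $\|\cdot\|$ be the norm of $L^2(p)$, and define
$$h=\psi_\theta-\psi_{\bar\theta},\qquad E=\int h\,d\mu,\qquad N=\|f\|^2 .$$
The function $h$ is $2R$-Lipschitz, with oscillation at most $\varepsilon$. It satisfies $h\ge-f_i$ on $C_i(\bar\theta)$ and $h\le-f_i$ on $C_i(\theta)$. Hence $E\ge0$, and
$$\tfrac12\dot N=\langle M,f\rangle\le-\int h\,d\mathfrak P_{w_\theta}\le-E+\min(\varepsilon^2,\alpha).\tag{15}$$
The error $\varepsilon^2$ comes from $\mathrm{TV}(\mathfrak P_{w_\theta},\mu)\le\varepsilon$, and the error $\alpha$ from Lemma 1.

We will use the following fact: a bounded function on $\mathbb R$ with $y'\le-ky+b$, where $k>0$, satisfies $y\le b/k$.

**Step 2: large excursions are rare.** Fix $t$, and let $a=\min(\varepsilon,\frac12)$. Put $J=[t-2\varepsilon/a,\,t+2\varepsilon/a]$ and
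$$A^\pm=\{i:\ \pm f_i(s)>\varepsilon/4\text{ for some }s\in J\}.$$
We claim that
$$p(A^+)\le\tfrac14,\qquad p(A^-)\le\tfrac14e^{-4\varepsilon}.\tag{16}$$
Let $\varepsilon_0=\alpha^{1/4}$, which we may assume is at most $1/8$.

*Case $\varepsilon\le\varepsilon_0$.* At any time, the vector $q_i=p_i(1-f_i/(2\varepsilon_0))$ is a positive probability vector with $\mathrm{TV}(q,p)\le d_H(q,p)\le\varepsilon/\varepsilon_0$. Take $\chi$ from (P). The tangent inequalities for the convex function $\vartheta\mapsto\int\psi_\vartheta\,d\mu$, at $\chi$ and at $\bar\theta$, give
$$E\ge-\langle q,f\rangle+\langle q-p,\chi-\bar\theta\rangle\ge\frac N{2\varepsilon_0}-\frac{\alpha\varepsilon^2}{\varepsilon_0^2}\ge\frac N{2\varepsilon_0}-\varepsilon^2 .$$
With (15), this yields $N\le4\varepsilon_0\varepsilon^2$ at all times.

Let $v=\dot f$ and $u=m(\theta)/p-1$. By (14), $\|u-v\|\le2\varepsilon+\frac14\|v\|$. Therefore
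$$\dot E=-\sum_ip_iu_iv_i\le-\tfrac12\|v\|^2+4\varepsilon^2,\qquad E\le-\sum_ip_iu_if_i\le\varepsilon\|u\|\le\tfrac12\|v\|^2+3\varepsilon^2 .$$
So $\dot E\le-E+7\varepsilon^2$, and $E\le7\varepsilon^2$. Here $J$ has length $4$, so the first inequality gives $\int_J\|v\|^2\le46\varepsilon^2$. Consequently
$$\sum_ip_i\sup_Jf_i^2\le N(t)+2\int_J\sqrt N\,\|v\|\le C\sqrt{\varepsilon_0}\,\varepsilon^2 .$$
Markov's inequality proves (16) for small $\alpha$.

*Case $\varepsilon>\varepsilon_0$.* By Lemma 1, the random variable $h$ is subgaussian under $\mu$ with parameter $16R\sigma=\alpha/16$. Thus
$$\sum_ip_i(f_i)_+=\sum_ip_i(f_i)_-\le\int h_+\,d\mu\le E+\alpha,$$
and $N\le2\varepsilon(E+\alpha)$. With (15), this yields $N\le4\alpha\varepsilon$.

By (15) again, the average of $E$ over any interval of length $r$ is at most $\alpha+2\alpha\varepsilon/r$. Also $\dot E=-\langle m(\theta),\dot f\rangle\le1$. Taking $r=\sqrt{\alpha\varepsilon}$, we obtain at all times
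$$E+\alpha\le5\sqrt{\alpha\varepsilon}\le5\alpha^{3/8}\varepsilon .$$
It follows that, at all times,
$$p(f>\varepsilon/8)\le40\alpha^{3/8},\qquad p(f<-\varepsilon/8)\le\mu(h-E>\varepsilon/16)\le e^{-\varepsilon^2/(2\alpha^2)}.$$

Since $\dot f_i\ge-1$, each $i\in A^\pm$ satisfies $\pm f_i>\varepsilon/8$ throughout an interval of length $\varepsilon/8$ that meets $J$. Integrating over time, and using $a\ge\varepsilon_0$, we get
$$p(A^+)\le C\alpha^{1/8},\qquad p(A^-)\le C\alpha^{-1/4}e^{-\varepsilon^2/(2\alpha^2)}.$$
As $\varepsilon>\alpha^{1/4}$, this proves (16) for small $\alpha$.

**Step 3: barriers.** Let $q\propto p\exp(-4\varepsilon\mathbf 1_{A^+})$. By Jensen's inequality and (16), the normalizing constant is at least $e^{-\varepsilon}$. Hence $q_i\le e^{-3\varepsilon}p_i$ on $A^+$. Take $\chi$ from (P), shifted so that $0\le\chi-\bar\theta\le4\alpha\varepsilon$.

Let $(i,s)$ maximize $\theta_i(s)-\chi_i-a|s-t|$ over all indices and times. The maximum is at least $\max_jf_j(t)-4\alpha\varepsilon\ge-\varepsilon$, so $s\in J$. Maximality in time gives $|\dot\theta_i(s)|\le a$. Maximality in the index gives $C_i(\theta(s))\subset C_i(\chi)$. By (14),
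$$q_i\ge m_i(\theta(s))\ge e^{-\varepsilon}(1-a)p_i>e^{-3\varepsilon}p_i .$$
So $i\notin A^+$, and the maximum is at most $\varepsilon/4$. Hence
$$\max_jf_j(t)\le\varepsilon/4+4\alpha\varepsilon.$$

For the lower bound, let $q\propto p\exp(4\varepsilon\mathbf 1_{A^-})$. By (16), the normalizing constant is at most $1+\frac14(1-e^{-4\varepsilon})\le e^\varepsilon$. Hence $q_i\ge e^{3\varepsilon}p_i$ on $A^-$. Take $\chi$ from (P), shifted so that $-4\alpha\varepsilon\le\chi-\bar\theta\le0$. At a minimizer of $\theta_i(s)-\chi_i+a|s-t|$ we have $s\in J$, $|\dot\theta_i(s)|\le a$ and $C_i(\chi)\subset C_i(\theta(s))$. Therefore
$$q_i\le e^\varepsilon(1+a)p_i<e^{3\varepsilon}p_i .$$
So $i\notin A^-$, and $\min_jf_j(t)\ge-\varepsilon/4-4\alpha\varepsilon$.

Since $t$ was arbitrary, $\varepsilon\le\varepsilon/2+8\alpha\varepsilon$. This is impossible for $\alpha<1/16$. ∎
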